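\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{process}{Process}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Diag}{Diag}

\title{Softmax Attention Can Be Rigid:\\ Lower Bounds for Sparse + Low-rank Approximation on Gaussian Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many efficient Transformers replace the $n\times n$ attention matrix by a sparse matrix plus a low-rank one. Proving limits on this format is a matrix rigidity problem, for which the classical arguments stop near $n^{3/2}$ parameters. We pass this barrier for independent Gaussian queries and keys in dimension $d\le n^{1-\eta}$, where $\eta>0$ is fixed. Suppose the logit variance $\sigma^2$ satisfies $\sigma^2\le c\log n$ and $\sigma^2\log(d/\sigma^2)\ge C\log n$. Then, with high probability, reaching a fixed relative Frobenius error $\eps<1$ takes $n^{5/3-\eta}d^{1/3}$ parameters. Here $c,C$ depend on $\eta,\eps$, and the range includes dimension and inverse temperature of order $\log n$. The same bound holds at the usual $1/\sqrt d$ scaling, for a small constant error, when $d=n^{\Omega(1)}$. The low-rank part is arbitrary. The sparse part may have any support and entries as large as $2^{n^{\eta/200}}$, so the two parts may cancel. The proof embeds a Walsh--Hadamard matrix in the softmax kernel, and shows that rigidity of a smooth kernel passes to a random sample of its rows and columns. It uses, without reproving it, a 2026 stability theorem for tensor networks due to OpenAI, in the form stated by Wunderlich.
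\end{abstract}

\section{Introduction}

The cost of attention grows quadratically with the sequence length $n$. Two standard remedies keep only a few entries of the attention matrix~\cite{reformer} or factor it through a few features~\cite{performer}. Scatterbrain, by Chen et al.~\cite{scatterbrain}, does both: it approximates attention by $S+L$, with $S$ sparse and $L$ of low rank. Its authors construct inputs on which the sum needs far fewer parameters than either part alone, and they propose it as an approximation that is robust across temperatures.

How far does this robustness go? Lower bounds against sparse matrices and against low-rank matrices do not add up to a lower bound against their sum. In Scatterbrain, $S$ subtracts the value of $L$ on its support, so $L$ is free to take huge values there. This freedom is powerful. The Walsh--Hadamard matrix has no good low-rank approximation, yet changing one percent of its entries lowers its rank to $n^{o(1)}$~\cite{aw}.

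A lower bound faces three obstacles. (i) Classical rigidity arguments show that reaching rank $r$ takes about $n^2/r$ changes, which gives only about $n^{3/2}$ parameters. (ii) Counting fails once the rank exceeds the dimension $d$, since each $t\times t$ submatrix of an unnormalized attention matrix is determined by $2td$ numbers. (iii) The bound must tolerate error in every entry, in addition to the sparse changes.

We overcome all three for Gaussian inputs, for sparse parts whose entries are at most $2^{n^{\eta/200}}$.
\begin{itemize}[leftmargin=*]
\item In Section~\ref{sec:results}, we identify a range of temperatures in which any approximation with nontrivial constant error and $\rank(L)\le n^{1-\eta}$ must have
\[
\nnz(S)>n^{2-\eta}\min\{1,\ nd/\rank(L)^2\},
\]
provided $d\le n^{1-\eta}$. This forces $n^{5/3-\eta}d^{1/3}$ parameters. The same trade-off holds at the usual scaling, for a smaller error and at least polylogarithmic dimension.
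\item In Section~\ref{sec:method}, we give the two theorems behind these bounds. The first shows that the softmax kernel on Gaussian space is rigid, building on the cited stability theorem. The second transfers rigidity from any smooth kernel to a random $n\times n$ sample, and is independent of that theorem.
\end{itemize}

\section{Problem Setting and Related Work}

\textbf{Problem Formulation:} Given an attention matrix $A$, we seek real matrices $S,L$ with $\|A-S-L\|_F\le\eps\|A\|_F$. We count $\nnz(S)+n\rank(L)$ parameters, where $\nnz$ is the number of nonzero entries. The pair may depend on the queries and keys in any way, and the time to find it is not charged. Frobenius error is the objective in~\cite{scatterbrain}. Its square is proportional to the mean squared output error on independent Gaussian values. Throughout, $\log$ has base two.

\textbf{Attention Approximation:} Aliakbarpour et al.~\cite{support} combine sparse and polynomial approximations for sub-Gaussian inputs. There are lower bounds for low rank alone~\cite{sui} and for nonnegative features~\cite{opazo}. Fine-grained hardness results~\cite{as,gupta} bound running time under complexity assumptions. They do not say whether a small representation exists.

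\textbf{Matrix Rigidity:} Valiant~\cite{valiant} asked how many entries must change to bring the rank down to $r$. The classical bound for explicit matrices is $\Omega((n^2/r)\log(n/r))$~\cite{friedman,sss}. Goldreich and Tal~\cite{gt} proved $\Omega(n^3/(r^2\log n))$ for random Toeplitz matrices over $\mathbb F_2$ when $r\ge\sqrt n$. Our trade-off has the same shape, but their proof needs submatrices of high entropy, which obstacle (ii) rules out.

In 2026, Cao, Qi and Wang~\cite{cqw} and Kominers and Thaler (see~\cite{wun}) used tensor-network results of OpenAI~\cite{openai} to prove strong rigidity for the Walsh--Hadamard matrix. By~\cite{cqw}, rank $n^\alpha$ takes $n^{1+\sqrt{1-\alpha^2}-o(1)}$ changes. That bound requires exact equality outside the changed entries, and applies to character tables and certain Kronecker products. At rank $\sqrt n$ its exponent is about $1.87$, against our $2-\eta$. For $d=n^{o(1)}$ its exponent exceeds ours when $\alpha>3/5$. Wunderlich~\cite{wun} treats agreement in sign with integer matrices of bounded height. Our Lemma~\ref{lem:had} is a short adaptation of these arguments. The new steps are Theorems~\ref{thm:kernel} and~\ref{thm:transfer}.

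\section{Limits of Sparse + Low-rank Approximation to Attention Matrices}
\label{sec:results}

\subsection{A Generative Model and Two Baselines}

\begin{process}\label{proc}
Draw queries $x_1,\dots,x_n$ and keys $y_1,\dots,y_n$ independently from $\mathcal N(0,I_d)$. Put $\tau=\sigma/\sqrt d$, and let $A$ be the row-wise softmax of the matrix $(\tau\ip{x_i}{y_j})_{ij}$.
\end{process}

Each logit has variance $\sigma^2$, and $\sigma=1$ is the usual scaling. With vectors scaled to roughly unit length, as in~\cite{scatterbrain}, the inverse temperature is $\beta=\sigma\sqrt d$. Standard arguments show what each component achieves alone.

\begin{proposition}\label{prop:upper}
Let $1\le\sigma^2\le(\log n)/30$ and $d\ge64\sigma^2$, and let $t\in[\sigma^2,d/4]$ be an integer. For large $n$, with probability at least $0.9$:
\begin{enumerate}[nosep]
\item \textbf{Low-rank:} some matrix of rank at most $\binom{d+t}{t}$ has relative error at most $10(e^2\sigma^2/t)^{t/2}$.
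\item \textbf{Sparse:} for each $\eps>0$, some matrix with at most $2\eps^{-2}e^{-\sigma^2}n^2$ nonzeros has relative error at most $\eps$.
\end{enumerate}
\end{proposition}

At constant error, the low-rank construction saves a polynomial factor when $\sigma^2\log(d/\sigma^2)$ is a small multiple of $\log n$. The sparse one does so when $\sigma^2=\Omega(\log n)$. Between these ranges lies a gap, where one would hope that the sum helps.

\subsection{Softmax Temperature and the Number of Parameters}

\begin{definition}
A pair $(S,L)$ is \emph{$\eta$-small} if
\[
\rank(L)\le n^{1-\eta},\qquad
\nnz(S)\le n^{2-\eta}\min\Big\{1,\frac{nd}{\rank(L)^2}\Big\},\qquad
\max_{i,j}|S_{ij}|\le2^{n^{\eta/200}}.
\]
The minimum is read as $1$ when $L=0$.
\end{definition}

For $d\le n$, every pair that obeys the last condition and has at most $n^{5/3-\eta}d^{1/3}$ parameters is $\eta$-small. Indeed, its rank is at most $n^{2/3-\eta}d^{1/3}$, and the first two conditions follow by substitution.

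\begin{theorem}[Mid temperature]\label{thm:main}
For all $\eta,\eps\in(0,1)$ there are $c,C>0$ with the following property. Suppose
\[
d\le n^{1-\eta},\qquad \sigma^2\le c\log n,\qquad \sigma^2\log(d/\sigma^2)\ge C\log n .
\]
Then, with probability $1-o(1)$ in Process~\ref{proc}, every $\eta$-small pair has $\|A-S-L\|_F>\eps\|A\|_F$.
\end{theorem}

The choice $\sigma^2=c\log n$ and $d=\lceil2^{C/c}\sigma^2\rceil$ has $d$ and $\beta$ both of order $\log n$. This is the temperature scale at which the clustered model of~\cite{scatterbrain} favors sparse + low-rank. On Gaussian inputs, rank $\sqrt n$ together with $n^{1.99}$ nonzeros can fail to remove even one percent of the error. By Proposition~\ref{prop:upper}, the last hypothesis is necessary up to the value of $C$.

\begin{theorem}[Usual scaling]\label{thm:standard}
For every $\eta\in(0,1)$ there are $C,C'>0$ with the following property. Suppose $\sigma=1$ and $(\log n)^{C'}\le d\le n^{1-\eta}$, and put $m=\lceil C\log n/\log d\rceil$. Then, with probability $1-o(1)$ in Process~\ref{proc}, every $\eta$-small pair has $\|A-S-L\|_F>m^{-m}\|A\|_F$.
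\end{theorem}

For $d=n^{\Omega(1)}$ this error is a constant. When $m\to\infty$, Proposition~\ref{prop:upper} with $t=\lfloor\log n/(2\log d)\rfloor$ reaches error $m^{-\Omega(m)}$ using rank $n^{1/2+o(1)}$ and no sparse part. So no $\eta$-small pair improves the order of $\log(1/\eps)$ over plain polynomial features. All proofs are in Appendix~\ref{sec:proofs}.

\section{From a Rigid Kernel to a Rigid Attention Matrix}
\label{sec:method}

\subsection{Challenges of Proving the Lower Bound}

A natural plan is to find a Walsh--Hadamard matrix inside $A$. But a small random sample of queries and keys need not contain a large structured submatrix, and $S$ could simply overwrite a rare one. We therefore work first with the kernel
\[
F(x,y)=\exp\big(\tau\ip xy-\tau^2\|x\|^2/2\big)
\]
on all of Gaussian space, where structured submatrices are plentiful. This creates a second problem. An approximation of $A$ may be tailored to the sample, and it has far more parameters than the sample has coordinates. We must show that it generalizes anyway.

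\subsection{Rigidity of the Softmax Kernel}

Norms, inner products and measures for kernels refer to independent $x,y\sim\mathcal N(0,I_d)$, and $\|\cdot\|$ is the $L^2$ norm. A kernel has rank at most $r$ if it equals $\ip{f(x)}{g(y)}$ for measurable $f,g:\R^d\to\R^r$.

Split the coordinates into $m\le d$ blocks, each of size at least $\lfloor d/m\rfloor$. For $h\in\{\pm1\}^m$, let $F^h$ be $F$ with the $i$th block of $x$ multiplied by $h_i$. For $T\subseteq[m]$, put
\[
F_T=\E_h\Big[F^h\prod_{i\in T}h_i\Big].
\]
These components sum to $F$.

\begin{theorem}\label{thm:kernel}
Let $\tau\le1/8$ and $k=\lfloor\log(d/\sigma^2)\rfloor$. Suppose a nonzero $X\in L^2$ satisfies $\ip X{F_T}\ge\mu\|X\|$, where $0<\mu\le1$. Let $\Lambda\ge2000+3\sigma^2+2\log(1/\mu)$ be an integer. If $X$ equals a kernel of rank at most $r$, where $r\ge1$, outside a set of measure at most $2^{-12\Lambda}$, then
\[
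\log r\ \ge\ \tfrac1{25}\sqrt{k|T|\Lambda}-4\Lambda .
\]
\end{theorem}

The idea is that $F^h$ is the density of a pair of weakly correlated Gaussians. Weak correlation leaves room in each block to let the sign $h_i$ encode an inner product of two $k$-bit strings. A kernel correlated with $F_T$ then yields an unbiased estimator of the Walsh--Hadamard matrix on $k|T|$ bits. Realizing inner products as Gaussian correlations is standard, and the block structure is in the spirit of lifting theorems~\cite{sherstov}. Averaging over random reductions also appears in~\cite{aw,wun}.

\subsection{Transfer to a Random Sample}

Call $G:\R^d\times\R^d\to\R$ \emph{$\kappa$-smooth} if
\[
|G(x,y)-G(x',y)|\le\frac{\kappa}{\sqrt d}\big(|\ip{x-x'}{y}|+\|x-x'\|\big)
\]
for all $x,x',y$, and likewise with the two arguments exchanged. Write $G_n=(G(x_i,y_j))_{ij}$ for the sample of Process~\ref{proc}. Let $\varphi(z)=\min\{z^2,1\}$, and let $\opt_s(G)$ be the infimum of $\E\,\varphi(G-L)$ over kernels $L$ of rank at most $s$. This capped loss accounts for both dense noise and sparse corrections.

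\begin{theorem}\label{thm:transfer}
There is an absolute constant $C_1$ such that the following holds for large $n$. Let $G$ be $\kappa$-smooth with $\kappa\ge1$. Let $r\ge d$ and $B\ge\log n$ be integers, let $0<p\le\xi\le1/\log n$, and suppose
\begin{equation}\label{eq:budget}
rd+pr^2B\le\frac{\xi^7nd}{C_1\kappa^2}.
\end{equation}
Put $s=r+\lceil r/\xi\rceil$. With probability $1-O(n^{-2})$, all pairs with $\rank(L)\le r$, $\nnz(S)\le pn^2$ and $\max|S_{ij}|\le2^B$ satisfy
\[
\opt_s(G)\le n^{-2}\|G_n-S-L\|_F^2+C_1\xi .
\]
\end{theorem}

The proof compresses $(S,L)$ to a block with roughly $r$ rows and columns. To describe this block we need only its queries, its keys and its roughly $pr^2$ corrections, since the kernel supplies all the other entries. The block determines a low-rank approximation on the whole space. By smoothness, a fixed block misleads us on the sample with probability exponentially small in roughly $nd$. A union bound therefore works while $pr^2\ll nd$, which is the trade-off of Section~\ref{sec:results}. Extending a solution from a small seed goes back to work on dense optimization problems and free games~\cite{akk,aim}. What is added here is the short description of the seed and the factor $d$.

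\section{Discussion}

\textbf{Limitations.} The lower bounds rest on Fact~\ref{fact:price}, which comes from recent preprints. The constants are large, so the results are asymptotic. They concern independent queries and keys without a causal mask, and do not cover methods that adapt to the value matrix. The bound on the entries of $S$ is used only to count blocks in Theorem~\ref{thm:transfer}, and we do not know how to remove it.

\textbf{Discussion and future work.} Adding a sparse part to a low-rank part does not close the gap between their two regimes. Near-linear approximations at mid temperature must use structure in the data, such as clusters. We expect that the true cost in Theorem~\ref{thm:main} is $n^{2-\eta}$ in every dimension, but we have not proved this. Our union bound cannot exceed the roughly $nd$ bits of randomness in the input, so reaching that bound for small $d$ needs another idea.

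\begin{thebibliography}{99}\small
\bibitem{aim} S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. CCC, 2014.
\bibitem{support} M. Aliakbarpour, V. Braverman, J. Yin, H. Zhang. Support basis: Fast attention beyond bounded entries. arXiv:2510.01643.
\bibitem{as} J. Alman, Z. Song. Fast attention requires bounded entries. NeurIPS, 2023.
\bibitem{aw} J. Alman, R. Williams. Probabilistic rank and matrix rigidity. STOC, 2017.
\bibitem{akk} S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. STOC, 1995.
\bibitem{vbe} B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann. Math. Statist., 1965.
\bibitem{cqw} Y. Cao, H. Qi, H. Wang. Separating $\mathsf{PH}^{cc}$ from $\mathsf{PSPACE}^{cc}$ via Walsh--Hadamard rigidity. arXiv:2612.21418.
\bibitem{scatterbrain} B. Chen, T. Dao, E. Winsor, Z. Song, A. Rudra, C. R\'e. Scatterbrain: Unifying sparse and low-rank attention approximation. NeurIPS, 2021.
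\bibitem{performer} K. Choromanski et al. Rethinking attention with Performers. ICLR, 2021.
\bibitem{friedman} J. Friedman. A note on matrix rigidity. Combinatorica, 1993.
\bibitem{gt} O. Goldreich, A. Tal. Matrix rigidity of random Toeplitz matrices. STOC, 2016.
\bibitem{gupta} S. Gupta, B. Huang, B. Saha, Y. Xu, C. Ye. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840.
\bibitem{gs} V. Guruswami, A. K. Sinop. Optimal column-based low-rank matrix reconstruction. SODA, 2012.
\bibitem{reformer} N. Kitaev, \L. Kaiser, A. Levskaya. Reformer: The efficient Transformer. ICLR, 2020.
\bibitem{opazo} V. Opazo. Three tokens force exponential feature rank in nonnegative kernel attention. arXiv:2608.11427.
\bibitem{openai} OpenAI. Preprint on Euclidean spectral points, 2026, Theorems 5.8 and 8.1. Cited through~\cite{wun}, where it is reference [Ope26a].
\bibitem{sherstov} A. Sherstov. The pattern matrix method. SIAM J. Comput., 2011.
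\bibitem{sss} M. A. Shokrollahi, D. Spielman, V. Stemann. A remark on matrix rigidity. Inform. Process. Lett., 1997.
\bibitem{sui} Y. Sui, J. Zhang, Y. Tang. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150.
\bibitem{tropp} J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.
\bibitem{valiant} L. Valiant. Graph-theoretic arguments in low-level complexity. MFCS, 1977.
\bibitem{versh} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wun} H. Wunderlich. Inner product is hard for randomized PP protocols. arXiv:2612.35214.
\end{thebibliography}

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Cited Results}

A \emph{placed tensor} has one finite-dimensional complex factor at each of finitely many sites in the Euclidean plane. Factors at a common site are grouped. A \emph{wire} with $q$ labels between two sites is $\sum_{i\le q}e_i\otimes e_i$. Let $Y_\ell$ be the operator that swaps two $\ell$-bit registers. We place an operator on two registers on a rectangle, with its inputs at the top corners and the corresponding outputs below them. Then $Y_\ell$ consists of two diagonal wires.

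\begin{fact}[\cite{openai}, as stated in {\cite[Section 3 and Lemma 3.1]{wun}}]\label{fact:price}
There is a function $\cP$ on placed tensors, with $\cP(0)=-\infty$, such that:
\begin{enumerate}[label=(\alph*),nosep]
\item A wire with $q$ labels has value $\log q$ times its length, and $\cP(U\otimes V)\le\cP(U)+\cP(V)$.
\item Linear maps at individual sites do not increase $\cP$. One-dimensional factors do not affect it.
\item If $U,V$ have the same format, on sites whose convex hull has semiperimeter $\Delta>0$, then $\cP(U+V)\le\max\{\cP(U),\cP(V)\}+\Delta$.
\item On a rectangle of height $3$ and width $0<w\le1$, if $W$ has entries in $2^{-6\ell}\mathbb Z$ and $\|W-Y_\ell\|_F\le\|Y_\ell\|_F/64$, then $\cP(W)\ge2\ell\sqrt{9+w^2}-32$.
\end{enumerate}
\end{fact}

Part (d) is Lemma 3.1 of~\cite{wun} with its divisible error term set to zero. It extends to any $W$ with dyadic rational entries. To see this, apply it to $W\otimes Y_{\ell'}$ with $\ell'$ large. The relative error is unchanged, and by (a) the added wires contribute at most $2\ell'\sqrt{9+w^2}$.

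\begin{fact}[Standard tools]\label{fact:tools}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item \cite{vbe} Independent centered variables satisfy $\E|\sum_iZ_i|^{3/2}\le2\sum_i\E|Z_i|^{3/2}$.
\item \cite{gs} For $s\ge r$, every matrix has a set of at most $s$ rows such that projecting onto their span gives squared Frobenius error at most $\frac{s+1}{s+1-r}$ times that of the best rank-$r$ approximation.
\item \cite{versh} For a class of sets of VC dimension $v$ and $t$ independent samples, the expected largest gap between empirical and true measure is $O(\sqrt{v/t})$.
\item \cite{tropp} If $M$ is a sum of independent positive semidefinite $d\times d$ matrices of norm at most $R$, then $\E\|M\|_{\rm op}\le2\|\E M\|_{\rm op}+R\ln d$.
\item A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $z$ with probability at most $e^{-z^2/(2\lambda^2)}$.
\end{enumerate}
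\end{fact}

\subsection{Approximate Rigidity of the Walsh--Hadamard Matrix}

Let $H(a,b)=(-1)^{a\cdot b}$ for $a,b\in\mathbb F_2^\ell$. The two networks below are those of~\cite{cqw,wun}, and the passage to the swap follows~\cite{wun}.

\begin{lemma}\label{lem:had}
Let $2000\le\Lambda\le\ell$. If a real matrix $L$ of rank at most $r$ is within $2^{-8}$ of $H$ on all but a $2^{-\Lambda}$ fraction of the entries, then $\log r\ge\sqrt{\ell\Lambda}/25$.
\end{lemma}

\begin{proof}
Perturb the factors of $L$ to dyadic rationals. Choose a dyadic $S$, supported on the exceptional entries, so that $M=L+S$ is within $1/200$ of $H$ everywhere. Let $\Diag(M)$ be the operator that multiplies $e_a\otimes e_b$ by $M(a,b)$. Place it on a rectangle of height $1$ and width $w=\sqrt{\Lambda/(4\ell)}$.

\textbf{Low-rank part.} Two vertical wires carry $a$ and $b$. A wire along the top carries the index of a rank decomposition, and the top corners insert its coefficients. So $\cP(\Diag(L))\le2\ell+w\log r$.

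\textbf{Sparse part.} A centered vertical wire of length $1/2$ carries a pair $(a,b)$ from the support of $S$. Each of its ends is joined to the two nearer corners by wires with $2^\ell$ labels. Both ends check that these labels equal $a$ and $b$, and one end inserts $S(a,b)$. So
\[
\cP(\Diag(S))\le\tfrac12(2\ell-\Lambda)+4\ell\sqrt{\tfrac1{16}+\tfrac{w^2}4}\le2\ell-\tfrac\Lambda2+2\ell w^2=2\ell .
\]
By Fact~\ref{fact:price}(c), $\cP(\Diag(M))\le2\ell+w\log r+2$.

\textbf{The swap.} Conjugating $\Diag(H)$ by the orthogonal matrix $2^{-\ell/2}H$ on one register gives the operator that adds the other register to it. Three alternating additions give $Y_\ell$. Let $W$ be the same product with $M$ in place of $H$. It is dyadic, and $\|W-Y_\ell\|_{\rm op}\le1.005^3-1<1/64$. Since $Y_\ell$ is a permutation matrix, the relative Frobenius error is also below $1/64$. Stack three rectangles vertically. The conjugations and the contractions between them are local maps, so
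\[
3(2\ell+w\log r+2)\ge\cP(W)\ge2\ell\sqrt{9+w^2}-32\ge6\ell+0.32\,\ell w^2-32 .
\]
Hence $3w\log r\ge0.08\Lambda-38\ge0.06\Lambda$, which is the claim.
\end{proof}

\subsection{The Softmax Kernel}

Let $\tau\le1/8$. From $\E_yF^q=\exp(q(q-1)\tau^2\|x\|^2/2)$ we get $\E_yF=1$ and
\begin{equation}\label{eq:moments}
\|F\|^2=(1-2\tau^2)^{-d/2}\ge e^{\sigma^2},\qquad \|F\|_4^4=(1-12\tau^2)^{-d/2}\le e^{8\sigma^2}.
\end{equation}
Each $F^h$ has the same norms as $F$.

\begin{lemma}\label{lem:components}
The $F_T$ are orthogonal. The numbers $\|F_T\|^2/\|F\|^2$ are the law of a random set that contains each $i\in[m]$ independently, with probability at least $(1-e^{-\sigma^2/(2m)})/2$.
\end{lemma}

\begin{proof}
Write $F^h=\prod_if_i^{h_i}$, where $f_i^{\pm}$ depend only on block $i$. They have equal norms, so $(f_i^++f_i^-)/2$ and $(f_i^+-f_i^-)/2$ are orthogonal. The kernel $F_T$ is the product that takes the second of these for $i\in T$ and the first otherwise. This gives orthogonality and a product law, with probabilities $\frac12(1-\ip{f_i^+}{f_i^-}/\|f_i^+\|^2)$. Now $f_i^+f_i^-\le1$ pointwise. Also $\|f_i^+\|^2\ge e^{\sigma^2/(2m)}$, because the block has at least $d/(2m)$ coordinates.
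\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Put $\ell=k|T|$. We may assume $\Lambda\le\ell$, since otherwise the claimed bound is negative. Normalize $\|X\|=1$, and let $X=L$ outside $\mathcal B$, where $L$ has rank at most $r$ and $\mathcal B$ has measure at most $2^{-12\Lambda}$.

\textbf{Embedding.} Write $a,b\in\mathbb F_2^\ell$ as lists of $k$-bit strings $a_i,b_i$ for $i\in T$, and set $a_i=b_i=0$ for $i\notin T$. For each block $i$, draw a uniform sign $\zeta_i$ and standard Gaussian vectors $g_i'$ and $g_{i,z}$, $z\in\mathbb F_2^k$, of the block's dimension. All are independent. Define the $i$th blocks of $x(a)$ and $y(b)$ by
\[
x(a)_i=\zeta_i\,g_{i,a_i},\qquad
y(b)_i=\tau\sum_z(-1)^{z\cdot b_i}g_{i,z}+\sqrt{1-\tau^2(2^k-1)}\;g_i' .
\]
The square root is real because $\tau^22^k\le1$. Fix $a,b,\zeta$, and put $h_i=\zeta_i(-1)^{a_i\cdot b_i}$. Then $x(a)$ is standard Gaussian, and $y(b)_i$ is $\tau h_ix(a)_i$ plus an independent standard Gaussian. So $(x(a),y(b))$ has density $F^h$ with respect to the Gaussian measure. Therefore
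\[
Z(a,b)=\frac{X(x(a),y(b))\prod_{i\in T}\zeta_i}{\ip X{F_T}}\qquad\text{satisfies}\qquad\E Z(a,b)=H(a,b).
\]
By H\"older's inequality and~\eqref{eq:moments},
\begin{align*}
\E|Z(a,b)|^{3/2}&\le\mu^{-3/2}\|F\|_4\le\mu^{-3/2}e^{2\sigma^2}\le2^{\Lambda-2000},\\
\Pr[(x(a),y(b))\in\mathcal B]&\le\|F\|\,2^{-6\Lambda}\le2^{-5\Lambda-2000}.
\end{align*}

\textbf{Averaging.} Let $\bar Z$ be the average of $J=2^{4\Lambda}$ independent copies of the matrix $Z$. Let $\bar L$ be the same average with $L$ replacing $X$ in the numerator. Since $x(a)$ does not depend on $b$, and $y(b)$ does not depend on $a$, we have $\rank(\bar L)\le Jr$. At each entry, a union bound gives $\bar L\ne\bar Z$ with probability at most $2^{-\Lambda-1}$. By Fact~\ref{fact:tools}(a) and Markov's inequality,
\[
\Pr\big[|\bar Z(a,b)-H(a,b)|>2^{-8}\big]\le2^{12}\cdot2J^{-1/2}\cdot2^{3/2}\cdot2^{\Lambda-2000}\le2^{-\Lambda-1}.
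\]
So some outcome of $\bar L$ satisfies the hypothesis of Lemma~\ref{lem:had}, and $\log(Jr)\ge\sqrt{\ell\Lambda}/25$.
\end{proof}

\subsection{Transfer to a Random Sample}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Implied constants are absolute and do not depend on $C_1$. Condition~\eqref{eq:budget} implies $d\le r\le n$, $\kappa^2\le n$ and $\xi\ge n^{-1/7}$. Put $t=\lceil s/\xi^2\rceil$. Then $s=O(r/\xi)$, $t=O(r/\xi^3)$ and $t\ge d\log^3n$.

\textbf{Step 1: seeds.} Let $C_2$ be an absolute constant, fixed in Step 4. A \emph{seed} $\omega$ consists of:
\begin{itemize}[nosep]
\item vectors $x_1',\dots,x_s',y_1',\dots,y_t'\in n^{-4}\mathbb Z^d$ of norm at most $n$, with $\|t^{-1}\sum_jy_j'y_j'^\top\|_{\rm op}\le C_2$;
\item an $s\times t$ matrix $P$ with at most $5stp/\xi$ nonzeros, all in $2^{-B}\mathbb Z\cap[-2^B,2^B]$.
\end{itemize}
The set of seeds does not depend on the sample. The logarithm of its size is
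\begin{equation}\label{eq:count}
O\big((s+t)d\log n+stpB/\xi\big)=O\big((rd+pr^2B)/\xi^5\big)=O\big(\xi^2nd/(C_1\kappa^2)\big).
\end{equation}
For a seed, put $v_j'=(G(x_i',y_j')-P_{ij})_{i\le s}\in\R^s$ and
\[
\alpha_\omega(x)=\inf_{u\in\R^s}\frac1t\sum_{j\le t}\varphi\big(G(x,y_j')-\ip u{v_j'}\big).
\]
Let $f_\omega(x)$ be the first vector, in a fixed enumeration of $\mathbb Q^s$, that comes within $\xi$ of this infimum. This choice is measurable. Put
\[
\gamma_\omega(y)=\inf_{v\in\R^s}\E_x\,\varphi\big(G(x,y)-\ip{f_\omega(x)}v\big).
\]
Choosing near-minimizers $v$ in the same way shows that $\opt_s(G)\le\E_y\gamma_\omega(y)$.

\textbf{Step 2: a good sample.} The function $\varphi$ is $2$-Lipschitz. By smoothness and Cauchy--Schwarz, $\alpha_\omega$ is $2(\sqrt{C_2}+1)\kappa/\sqrt d$-Lipschitz, and $\gamma_\omega$ is $4\kappa/\sqrt d$-Lipschitz. Their averages over the sample are thus $O(\kappa/\sqrt{nd})$-Lipschitz functions of $nd$ Gaussian coordinates. By Fact~\ref{fact:tools}(e), the inequalities
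\begin{equation}\label{eq:good}
\E_x\alpha_\omega(x)\le\frac1n\sum_i\alpha_\omega(x_i)+\xi,\qquad
\E_y\gamma_\omega(y)\le\frac1n\sum_j\gamma_\omega(y_j)+\xi
\end{equation}
fail with probability $\exp(-\Omega(\xi^2nd/\kappa^2))$ for a fixed seed. Note that $\xi^2nd/\kappa^2\ge\log^5n$. By~\eqref{eq:count}, for large $C_1$ the inequalities hold for all seeds at once with probability $1-O(n^{-2})$.

With the same probability, standard Gaussian bounds give $\|\sum_jy_jy_j^\top\|_{\rm op}\le9n$, and all sample vectors have squared norm at most $2d+12\ln n$. Fix a sample with all these properties, and fix any admissible pair $(S,L)$. Put $\lambda=n^{-2}\|G_n-S-L\|_F^2$. We may assume $\lambda\le1$.

Round the sample vectors to $n^{-4}\mathbb Z^d$ and the entries of $S$ to $2^{-B}\mathbb Z$. By smoothness, this changes $\lambda$ and the averages in~\eqref{eq:good} by $O(1/n)=O(\xi)$, and it changes the norm bounds by at most a constant factor. From now on $x_i,y_j,S,G_n$ denote the rounded objects.

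\textbf{Step 3: choosing rows.} Let $I$ be the set of rows in which $S$ has at most $pn/\xi$ nonzeros. At most $\xi n$ rows lie outside $I$. Apply Fact~\ref{fact:tools}(b) to the rows $I$ of $G_n-S$. Its factor is at most $1+\xi$. We obtain rows $i_1,\dots,i_s\in I$, repeated if necessary.

Let $v_j\in\R^s$ list the entries of $G_n-S$ in these rows and column $j$. Let $u_i$ be the coefficient vector of the projection of row $i\in I$, and let $u_i=0$ for $i\notin I$. Bound the loss by $1$ on the support of $S$ and on rows outside $I$. This gives
\begin{equation}\label{eq:rows}
\frac1{n^2}\sum_{i,j}\varphi\big(G(x_i,y_j)-\ip{u_i}{v_j}\big)\le\lambda+O(\xi).
\end{equation}

\textbf{Step 4: choosing columns.} Draw $j_1,\dots,j_t$ independently and uniformly from $[n]$. Write $\E_j$ for the average over $[n]$ and $\hat\E_j$ for the average over these draws. With suitable constants, each of the following holds with probability at least $4/5$.
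\begin{enumerate}[label=(\roman*),nosep]
\item $\E_x\sup_u\big|(\E_j-\hat\E_j)\,\varphi(G(x,y_j)-\ip u{v_j})\big|=O(\xi)$.
\item $\frac1n\sum_i\hat\E_j\,\varphi(G(x_i,y_j)-\ip{u_i}{v_j})\le\lambda+O(\xi)$.
\item The block $(S_{i_aj_b})_{a\le s,\,b\le t}$ has at most $5stp/\xi$ nonzeros.
\item $\|\hat\E_j\,y_jy_j^\top\|_{\rm op}\le C_2$.
\end{enumerate}
For (i), write $\varphi(z)=\int_0^1\mathbf 1[|z|>\sqrt\theta]\,d\theta$. For fixed $x$, each resulting set of indices is cut out by a union of two halfspaces from the points $(G(x,y_j),v_j)\in\R^{s+1}$. These sets have VC dimension $O(s)$. Apply Fact~\ref{fact:tools}(c), integrate over $x$, and use Markov's inequality. Item (ii) follows from~\eqref{eq:rows} and Chebyshev's inequality, since $t\ge\xi^{-2}$. Item (iii) follows from the definition of $I$ and Markov's inequality. For (iv), Fact~\ref{fact:tools}(d) bounds the expectation by $O(1+(d+\ln n)\ln d/t)=O(1)$, which fixes $C_2$.

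Choose draws that satisfy all four. By (iii) and (iv), the selected queries, the selected keys and the block of $S$ form a seed $\omega$, and its vectors are $v_b'=v_{j_b}$.

\textbf{Step 5: extension.} For this seed,
\begin{align*}
\opt_s(G)&\le\E_j\gamma_\omega(y_j)+O(\xi)&&\text{by~\eqref{eq:good}}\\
&\le\E_x\E_j\,\varphi\big(G(x,y_j)-\ip{f_\omega(x)}{v_j}\big)+O(\xi)&&\text{taking }v=v_j\\
&\le\E_x\alpha_\omega(x)+O(\xi)&&\text{by (i) and the choice of }f_\omega\\
&\le\tfrac1n\textstyle\sum_i\alpha_\omega(x_i)+O(\xi)&&\text{by~\eqref{eq:good}}\\
&\le\lambda+O(\xi)&&\text{by (ii).}
\end{align*}
Taking $C_1$ at least as large as the last implied constant finishes the proof.
\end{proof}

\subsection{The Attention Matrix}

Let $N$ be the diagonal matrix of row sums of $F_n$, so that $A=N^{-1}F_n$. Suppose $\tau\le1/8$ and $\sigma^2\le(\log n)/30$. Then $\|F\|_4^4\le n^{0.4}$ by~\eqref{eq:moments}, and with probability $1-o(1)$,
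\begin{equation}\label{eq:normal}
\max_i|N_{ii}/n-1|\le n^{-1/8},\qquad\|A\|_F=(1+o(1))\|F\| .
\end{equation}
For the first claim, the terms of $N_{ii}$ are independent with mean one given $x_i$. So $\E(N_{ii}/n-1)^4=O(\|F\|_4^4/n^2)$, and a union bound applies. The second claim follows because $n^{-2}\|F_n\|_F^2$ has mean $\|F\|^2\ge1$ and variance at most $2\|F\|_4^4/n$.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Project $F(x,\cdot)$ onto the polynomials of degree at most $t$. The result is a kernel of rank at most $\binom{d+t}t$. The degree-$j$ Hermite component of $F(x,\cdot)$ has squared norm $(\tau^2\|x\|^2)^j/j!$. With $z=t/\sigma^2\ge1$, the squared error is therefore at most
\[
z^{-t}\,\E\, e^{z\tau^2\|x\|^2}=z^{-t}(1-2t/d)^{-d/2}\le(e^2\sigma^2/t)^t .
\]
With probability $0.98$, the mean squared error on the sample is at most $50$ times this. Now use~\eqref{eq:normal}.

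For the sparse bound, keep the entries of $A$ that are at least $\theta=\eps^2\|A\|_F^2/n$. The entries of $A$ sum to $n$. So at most $n/\theta$ are kept, and the squares of the others sum to at most $\theta n$. Use~\eqref{eq:moments} and~\eqref{eq:normal}.
\end{proof}

From now on, $\delta=\eta/100$ and $\Lambda=\lceil\delta\log n\rceil$, and $n$ is large.

\begin{lemma}\label{lem:lift}
Fix $\eta,\eps_0\in(0,1)$. Suppose
\[
1\le\sigma^2\le\tfrac{\delta}{20}\log n,\qquad\max\{64\sigma^2,4\log n\}\le d\le n^{1-\eta},\qquad2^{-\Lambda/4}\le\eps\le\eps_0 .
\]
With probability $1-o(1)$ the following holds. If some $\eta$-small pair has relative error at most $\eps$, then there is a kernel $X$ with $\|X-F\|\le(1+o(1))\eps\|F\|$ that equals a kernel of rank at most $n$ outside a set of measure at most $2^{-12\Lambda}$.
\end{lemma}

\begin{proof}
By~\eqref{eq:moments}, $\|F\|_4^4\le2^\Lambda$. Put $R=2^{6\Lambda}\|F\|\in[2^{6\Lambda},2^{7\Lambda}]$ and
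\[
G(x,y)=\min\Big\{1,\ R^{-1}\exp\big(\tau\ip xy-\tfrac12\tau^2\min\{\|x\|^2,4d\}\big)\Big\}.
\]
The map $z\mapsto\min\{1,e^z/R\}$ is $1$-Lipschitz, so $G$ is $\kappa$-smooth with $\kappa=2\sigma^2$. We have $RG=F$ unless $F>R$ or $\|x\|>2\sqrt d$. Hence
\[
\|F-RG\|^2\le\|F\|_4^4/R^2+R^2e^{-d/2}\le2\cdot2^{-11\Lambda}.
\]
By Markov's inequality, $\|F_n-RG_n\|_F\le2^{-\Lambda}n=o(\eps n)$ with probability $1-o(1)$.

Apply Theorem~\ref{thm:transfer} for every integer $r\in[d,n^{1-\eta}]$, with
\[
\xi=2^{-13\Lambda},\qquad B=\lceil n^\delta\rceil,\qquad p=n^{-\eta}\min\{1,nd/r^2\}.
\]
The left side of~\eqref{eq:budget} is at most $3n^{1-99\delta}d$, and the right side is $n^{1-91\delta-o(1)}d$. Also $p\le\xi\le1/\log n$ and $s\le n$. So all these conclusions, together with~\eqref{eq:normal}, hold with probability $1-o(1)$.

Let $(S,L)$ be $\eta$-small with relative error at most $\eps$. Put $S'=NS/R$ and $L'=NL/R$. This pair is admissible in Theorem~\ref{thm:transfer} for $r=\max\{d,\rank(L)\}$, and
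\[
\|G_n-S'-L'\|_F\le(1+o(1))\,\eps n\|F\|/R=(1+o(1))\,\eps n2^{-6\Lambda}.
\]
Since $\xi=o(\eps^22^{-12\Lambda})$, some kernel $L^*$ of rank at most $n$ has
\[
\E\,\varphi(G-L^*)\le(1+o(1))\,\eps^22^{-12\Lambda}\le2^{-12\Lambda}.
\]
The set $\mathcal B=\{|G-L^*|>1\}$ thus has measure at most $2^{-12\Lambda}$. Let $X=RG$ on $\mathcal B$ and $X=RL^*$ elsewhere. Then $\|X-RG\|\le(1+o(1))\eps\|F\|$, and $\|RG-F\|=o(\eps)$.
\end{proof}

In both proofs below we show that the kernel $X$ of Lemma~\ref{lem:lift} cannot exist.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c=\delta/20$, and take $C\ge400^2/\delta$ large in terms of $\eps$. The hypotheses force $\sigma^2\ge C$, $d\ge C\log n$ and $\log(d/\sigma^2)\ge C/c$. So Lemma~\ref{lem:lift} applies. Suppose its kernel $X$ exists.

Put $m=\lfloor\sigma^2\rfloor$ and $\eps_1=(1+\eps)/2$. Since $\|X-F\|\le\eps_1\|F\|$, we have $X\ne0$ and, for large $C$,
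\[
\ip XF\ge\sqrt{1-\eps_1^2}\,\|X\|\|F\|\ge2e^{-m/64}\|X\|\|F\| .
\]
The probabilities in Lemma~\ref{lem:components} are at least $(1-e^{-1/2})/2\ge3/16$. Hoeffding's inequality gives $\|\sum_{|T|<m/16}F_T\|^2\le e^{-m/32}\|F\|^2$. Therefore
\[
\sum_{|T|\ge m/16}\ip X{F_T}\ge e^{-m/64}\|F\|\|X\|\ge\|X\| .
\]
Some $T$ with $|T|\ge m/16$ then has $\ip X{F_T}\ge2^{-m}\|X\|$. Since $\Lambda\ge2000+5\sigma^2$, Theorem~\ref{thm:kernel} applies with $\mu=2^{-m}$. We have $k|T|\ge\sigma^2\log(d/\sigma^2)/64\ge(C/64)\log n$, so
\begin{equation}\label{eq:contradiction}
\log n\ge\frac{\sqrt{C\delta}}{200}\log n-4\Lambda\ge2\log n-4\Lambda .
\end{equation}
This is false for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:standard}]
Take $C=400^2/\delta$ and $C'=20C/\delta$. Then $16\le m\le d$, and for large $n$,
\[
m\log(8m)\le\Big(\frac{C\log n}{C'\log\log n}+1\Big)\cdot2\log\log n\le\frac\Lambda5 .
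\]
So $\eps=m^{-m}\ge2^{-\Lambda/4}$, and Lemma~\ref{lem:lift} applies. Suppose its kernel $X$ exists, and take $T=[m]$.

The probabilities in Lemma~\ref{lem:components} are at least $1/(8m)$, so $\|F_T\|\ge(8m)^{-m/2}\|F\|\ge4\eps\|F\|$. Hence $\|X-F\|\le\|F_T\|/2$ and $0<\|X\|\le2\|F\|$. It follows that
\[
\ip X{F_T}\ge\tfrac12\|F_T\|^2\ge\mu\|X\|,\qquad\mu=\tfrac14(8m)^{-m}.
\]
Since $2\log(1/\mu)\le4+2\Lambda/5$, Theorem~\ref{thm:kernel} applies. Finally, $k|T|=m\lfloor\log d\rfloor\ge(C/2)\log n$, which again gives the contradiction~\eqref{eq:contradiction}.
\end{proof}

\end{document}
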